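# Hamiltonian variational ansatz as two quenches

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hamiltonian variational ansatz (HVA) alternates time evolutions under a few local Hamiltonians. If the sum of its angles is small, the circuit is close to one *quench*, meaning an evolution under a time-independent local Hamiltonian. Park and Killoran used this fact to avoid barren plateaus. The error bound, however, grows with the number of qubits $N$. In this paper, we ask how many quenches reproduce the circuit exactly, and show that on an open chain the answer is two. Every HVA circuit with a homogeneous, interacting mean Hamiltonian and total angle below a constant equals $e^{-iK_1}e^{-iK_2}$, where the interactions in $K_1$ and $K_2$ decay exponentially. No ancillas are used, and all constants are independent of the depth and of $N$. One quench does not suffice. We also show that four quenches suffice for any total angle, and that $\log^*N+O(1)$ suffice for a small total angle on any lattice of bounded degree.

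## 1 Introduction

The HVA [1] is a standard family of circuits for quantum many-body problems. Park and Killoran [2] studied it under a constraint on the total angle $\tau$. Their main tool replaces the layers of the circuit, however many there are, by an evolution under a single local Hamiltonian.

This replacement comes from the truncated Floquet–Magnus (FM) expansion, whose error is at most of order $Ne^{-c/\tau}$ [3, 4]. At fixed $\tau$, the bound becomes trivial as $N$ grows. The loss is believed to be real, since driven systems are expected to heat [5], and some quantum cellular automata are known to have no local generator [6]. It is then natural to ask whether a few quenches can do exactly what one does approximately.

Known decompositions do not settle this. A circuit on a chain is a product of two layers of disjoint blocks, but the blocks grow with the depth. Lieb–Robinson decompositions [7, 8] remove this dependence, but they leave an error, and their blocks grow with $N$ and with the accuracy. The swap construction of Ref. [9] writes $U\otimes U^\dagger$ as two quenches, which requires a second copy of the system. The converse Lieb–Robinson theorem of Ref. [10] gives exact generators that depend on time. To our knowledge, no bound on the number of quenches that is uniform in the depth and in $N$ was known.

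In this paper, we prove that two quenches suffice for the parameter-constrained HVA on an open chain, and that two are necessary. The result covers arbitrary time-dependent drives with a homogeneous, interacting mean. At high frequency, each such periodic drive therefore agrees exactly with a two-step drive at all stroboscopic times.

The question has a classical counterpart. A circle diffeomorphism near the identity need not be the time-one map of a flow [11], but Herman's theorem makes it a product of two such maps [12]. For area-preserving maps of the disc, the number of factors is unbounded [13]. Like Herman, we vary simple factors by conjugation. The difficulty here is that a weak local evolution can change a long operator completely, so the linearized equation is not a small perturbation of a fixed one. We solve it by an estimate that uses only the two edges of an operator. The motion of edges is familiar from random circuits [14, 15], and the shrinking weight in our norms comes from the abstract Cauchy–Kovalevskaya theorem [16].

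Sec. 2 fixes the setting. In Sec. 3, we prove a contraction estimate that survives weak local evolutions. In Sec. 4, we use it to factorize the HVA. Sec. 5 treats long times and other lattices, and Sec. 6 concludes. Longer proofs are given in the appendices.

## 2 Preliminaries

We consider $N$ qubits on an open chain, except in Sec. 5.2. The *hull* of a non-identity Pauli string is the smallest interval containing its support. For an interval $X$, let $K_X$ be the part of the Pauli expansion of $K$ with hull $X$. It is a signed sum of at most four normalized partial traces of $K$, so $\|K_X\|\le4\|K\|$. A Hermitian $K$ is **$(\eta,\mu)$-local** if

$$\|K_X\|\le\eta e^{-\mu|X|}\quad\text{for every interval }X .$$

The identity component is unrestricted, so we ignore global phases.

The HVA with $p$ blocks is

$$U=\prod_{i=p}^{1}e^{-i\theta_{i,q}H^{(q)}}\cdots e^{-i\theta_{i,1}H^{(1)}},\qquad \tau=\sum_{i,j}|\theta_{i,j}| .$$

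We assume that the Pauli strings in each $H^{(j)}$ have hulls of at most $k$ sites and coefficients of modulus at most one. More generally, a **drive** is a piecewise continuous Hamiltonian $H(t)$, $0\le t\le\tau$, with these bounds. Every HVA circuit is the evolution under a drive of duration $\tau$.

The mean of a drive is $\bar H=\tau^{-1}\int_0^\tau H(t)\,dt$. We call it **$\gamma$-interacting** if the following conditions hold.

- (C1) All translates of a Pauli string that avoid the first and last $k$ sites have the same coefficient in $\bar H$.
- (C2) For some string acting on at least two sites, this coefficient has modulus at least $\gamma$.

For example, the XYZ ansatz of Ref. [2] with nonnegative angles always has a $1/3$-interacting mean.

For the proofs, put $b=\max\{30,2k\}$ and $D=2^b$. Divide the chain into $n=\lfloor N/b\rfloor$ *cells* of $b$ qubits, adding the remaining qubits to the last cell. The letters $I,J$ denote intervals of cells, and $|I|$ counts cells. The Hilbert space of $I$ has dimension at most $D^{|I|+1}$.

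We equip traceless operators with the norm $\|A\|_2^2=2^{-N}\operatorname{Tr}A^\dagger A$ and write $\operatorname{Ad}_W A=WAW^\dagger$. Let $P_I$ project onto the strings whose first and last nontrivial cells are the ends of $I$. For $I=[l,r]$, put $I_{\alpha,\beta}=[l-\alpha,r+\beta]$. For an operator $A$ and a linear map $\mathcal T$, define

$$[A]_\ell=\max_{|I|=\ell}\|P_IA\|_2,\qquad \varphi_{\mathcal T}(\alpha,\beta)=\max_I\|P_{I_{\alpha,\beta}}\mathcal TP_I\|_{2\to2}.$$

The projection is zero if $I_{\alpha,\beta}$ is not an interval of the chain. We have $\varphi_{\mathcal S\mathcal T}\le\varphi_{\mathcal S}*\varphi_{\mathcal T}$, with convolution on $\mathbb Z^2$.

We will deform unitaries along a parameter $t\in[0,1]$, using the weight

$$\kappa(t)=2\sqrt D\,e^{1-t}.$$

For families depending on $t$, possibly constant, set

$$\|A\|_*=\sum_{\ell\ge1}\sup_t\kappa(t)^\ell[A(t)]_\ell,\qquad \|\mathcal T\|_*=\sum_{\alpha,\beta\in\mathbb Z}\sup_t\kappa(t)^{\alpha+\beta}\varphi_{\mathcal T(t)}(\alpha,\beta).$$

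Then $\|\mathcal TA\|_*\le\|\mathcal T\|_*\|A\|_*$ and $\|\mathcal S\mathcal T\|_*\le\|\mathcal S\|_*\|\mathcal T\|_*$. A Hermitian $w(t)$ *generates* $W(t)$ if $i\dot W=wW$ and $W(0)=1$. Constants $c,C$ never depend on $N$ or $p$.

## 3 Edges of operators in local dynamics

The *edge data* of a string in the range of $P_I$ consist of $I$ and the restriction of the string to the first two and last two cells of $I$. A linear map is **edge-preserving** if it preserves the span of the strings with any given edge data.

We first show that weak evolutions are nearly edge-preserving. We then construct an average that contracts even when each term is followed by an arbitrary edge-preserving unitary.

### 3.1 Edges under weak evolution

**Proposition 1.** *Let $W$ be generated by $w(s)$. Suppose that $\kappa\ge2\sqrt D$ and*

$$\int[w(s)]_\ell\,ds\le\frac{m_\ell}{\ell}\,\kappa^{-\ell}\quad\text{for all }\ell .$$

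*Then $\operatorname{Ad}_W=\mathcal V+\mathcal E$, where $\mathcal V$ is an edge-preserving unitary and $\kappa^{\alpha+\beta}\varphi_{\mathcal E}(\alpha,\beta)\le F(\alpha,\beta)$. The function $F$ depends only on $D$ and $(m_\ell)$, and*

$$\sum_{\alpha,\beta}F(\alpha,\beta)\le\exp\Big(32\sqrt D\sum_\ell m_\ell\Big)-1 .$$

*Proof.* Let $I^\circ$ be $I$ without its first two and last two cells. On the range of $P_I$, let $\mathcal A$ be the commutator with $\sum_{J\subset I^\circ}P_Jw$. This map is self-adjoint and edge-preserving. Let $\mathcal V$ be the unitary it generates, and put $\mathcal B=[w,\cdot\,]-\mathcal A$.

If $A$ is supported on $I$, $A'$ is supported on $J$, and $|I\cap J|=j$, then

$$\|[A',A]\|_2\le2D^{(j+1)/2}\|A'\|_2\|A\|_2 .\tag{1}$$

Indeed, in $\operatorname{Tr}(A'^\dagger A'AA^\dagger)$ we may replace $A'^\dagger A'$ by its normalized partial trace onto $I\cap J$. This positive operator has norm at most $D^{j+1}\|A'\|_2^2$. The other product is treated in the same way.

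Consider an interval $J$ contributing to $\mathcal BP_I$. Suppose that it extends beyond $I$ by $\alpha_0\ge0$ cells on the left and $\beta_0\ge0$ on the right, and overlaps $I$ in $j\ge1$ cells. Its length is $\ell=\alpha_0+\beta_0+j$. Since $J\not\subset I^\circ$, at most four intervals have the same three parameters. The commutator is supported on $I_{\alpha_0,\beta_0}$, so Eq. (1) gives

$$\kappa^{\alpha+\beta}\int\varphi_{\mathcal B(s)}(\alpha,\beta)\,ds\le F_1(\alpha,\beta):=8\sqrt D\sum\frac{m_\ell}{\ell}\,2^{-j-(\alpha_0-\alpha)-(\beta_0-\beta)} .$$

The sum runs over $\alpha_0\ge\max\{\alpha,0\}$, $\beta_0\ge\max\{\beta,0\}$ and $j\ge1$. For given $\ell$ and $j$ there are at most $\ell$ pairs $(\alpha_0,\beta_0)$. Hence $\sum F_1\le32\sqrt D\sum m_\ell$.

Finally, expand $\operatorname{Ad}_W$ in a Dyson series in $\mathcal B$. The propagators of $\mathcal A$ are unitary and commute with every $P_I$, so we may take $F=\sum_{m\ge1}F_1^{*m}/m!$. ∎

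The shrinking weight supplies the factor $1/\ell$ in the hypothesis. With $m_\ell=\sup_s\kappa(s)^\ell[w(s)]_\ell$, we have

$$\int_0^t[w(s)]_\ell\,ds\le m_\ell\,\kappa(t)^{-\ell}\int_0^te^{-\ell(t-s)}ds\le\frac{m_\ell}{\ell}\,\kappa(t)^{-\ell}.$$

Since $F$ does not depend on $\kappa$, the family $W(t)$ satisfies

$$\|\operatorname{Ad}_W-\mathcal V\|_*\le e^{32\sqrt D\|w\|_*}-1,\qquad \|\operatorname{Ad}_W^{\pm1}\|_*\le e^{32\sqrt D\|w\|_*}.\tag{2}$$

For the inverse, we used that $W(t)^{-1}$ is generated by $s\mapsto-w(t-s)$.

### 3.2 Contraction by Clifford layers

For $s\in\{0,1\}$, pair the cells $(j,j+1)$ with $j\equiv s \pmod 2$. A **Clifford layer** $\Gamma_s(g)$ applies one common Clifford gate to all these pairs, except that a pair containing the last cell receives its own gate. The symbol $g$ lists these gates. The average $\mathbb E_g$ takes them independent and uniform.

Let $\Pi=\sum_{|I|\le n-3}P_I$.

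**Proposition 2.** *For arbitrary edge-preserving unitaries $\mathcal V_{s,g}(t)$, put $\mathcal N_s=\mathbb E_g\,\mathcal V_{s,g}\operatorname{Ad}_{\Gamma_s(g)}$. Then $\|\mathcal N_s\|_*\le27$ and*

$$\|\mathcal N_1\mathcal N_0\Pi\|_*\le\tfrac14 .$$

*Proof.* Fix $s$, and call its pairs and unpaired end cells *blocks*. Let $\hat I$ be the union of the blocks meeting $I$. The left end of $I$ is *inner* if it is the right cell of a pair. The right end is inner if it is the left cell of a pair. If $\nu_s(I)$ counts the inner ends, then $|I|=|\hat I|-\nu_s(I)$.

The map $\mathcal N_s$ preserves $\hat I$. We claim that

$$\|P_J\mathcal N_sP_I\|_{2\to2}\le3D^{-\nu_s(I)-\nu_s(J)}.\tag{3}$$

Fix $\hat I$. Label each string by its restrictions $\sigma=(\sigma_L,\sigma_R)$ to the first and last blocks of $\hat I$, and let $Q_\sigma$ project onto the strings with this label. The label is determined by the edge data, so $\mathcal V_{s,g}$ preserves it. The Clifford layer sends $\sigma$ to $g\sigma$. If $\mathcal O$ is the orbit of $\sigma'$, then

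$$\|Q_{\sigma'}\mathcal N_sA\|_2\le\mathbb E_g\|Q_{g^{-1}\sigma'}A\|_2=\frac1{|\mathcal O|}\sum_{\sigma\in\mathcal O}\|Q_\sigma A\|_2 .$$

The label determines $I$. Let $\mathcal O_I$ be the set of labels in $\mathcal O$ that give $I$. By Cauchy–Schwarz, the left side of Eq. (3) is at most $\max_{\mathcal O}\sqrt{|\mathcal O_I||\mathcal O_J|}/|\mathcal O|$. It therefore suffices to show $|\mathcal O_I|/|\mathcal O|\le3D^{-2\nu_s(I)}$.

The Clifford group is transitive on non-identity Pauli labels, so a given end is inner for at most a fraction $D^{-2}$ of an orbit. This settles $\nu_s(I)\le1$. It also settles $\nu_s(I)=2$ when the two end blocks receive independent gates.

In the remaining case, a label in $\mathcal O_I$ consists of two distinct commuting Paulis, of the forms $1\otimes P$ and $P'\otimes1$. There are fewer than $D^4$ such labels. By Witt's theorem, their orbit consists of all $(D^4-1)(D^4/2-2)\ge D^8/3$ ordered pairs of distinct commuting non-identity Paulis. This proves Eq. (3).

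Including the weight $\kappa^{|J|-|I|}$, a step from $I$ to $J$ contributes at most $3(\kappa/D)^{\nu_s(I)+\nu_s(J)}$. Each end moves by at most one cell, so a step has nine possible displacements, and $\|\mathcal N_s\|_*\le27$.

Now consider two steps $I\to J\to J'$ with $|I|\le n-3$. The interval $J$ is not the whole chain, so $\nu_0(J)+\nu_1(J)\ge1$. Thus

$$\|\mathcal N_1\mathcal N_0\Pi\|_*\le81\cdot9\,\frac{\kappa(0)}D\le\frac{4374}{\sqrt D}<\frac14 .\qquad\blacksquare$$

## 4 Factorizing the HVA into two quenches

We now turn the contraction into an exact factorization. Put $\rho=2\kappa(0)$ and define

$$d(V)=\inf\int\max_\ell\rho^\ell[v(s)]_\ell\,ds ,$$

where the infimum is over piecewise continuous traceless $v$ generating $V$ up to a phase. Concatenating paths gives $d(VV')\le d(V)+d(V')$. We write $d(V,V')=d(VV'^{-1})$.

Suppose that words in two unitaries approximate all Clifford layers. The next proposition shows that conjugating the two unitaries then absorbs any weak local error in their product.

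**Proposition 3.** *There is $\delta_0=\delta_0(D)>0$ with the following property. Let $R_1,R_2$ be unitaries, and let $B,L\ge1$. Assume that:*

1. *For every Clifford layer $\Gamma$, there is a word $\omega_\Gamma$ in $R_1^{\pm1},R_2^{\pm1}$, of length at most $L$, with $d(\omega_\Gamma,\Gamma)<\delta_0$.*
2. *Every single letter, and every consecutive subword $\omega$ of these words, satisfies $\|\operatorname{Ad}_\omega\|_*\le B$.*

*Then there is $c=c(D,B)>0$ such that $d(E)<c/L^2$ implies, up to a phase,*

$$ER_1R_2=(W_1R_1W_1^\dagger)(W_2R_2W_2^\dagger)E',\qquad\|E'-1\|\le2^{-n}.$$

*Here $W_i=W_i(1)$ for families of unitaries with $\|\operatorname{Ad}_{W_i}\|_*\le2$.*

Appendix A contains the proof.

To apply it, we approximate $U$ within $O(\tau^3)$ by two layers $S_0S_1$ of gates on pairs of cells. We then insert a generic product $G$ of single-cell unitaries:

$$R_1=S_0G,\qquad R_2\approx G^{-1}S_1 .$$

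Both factors are quenches. Although $G$ cancels in their product, it does not cancel in other words. Words of length $L=O(1/\tau)$ approximate every Clifford layer, and the error $O(\tau^3)$ is below the tolerance $c/L^2$. Removing the last error $E'$ gives our main result.

**Theorem 1.** *Let $\mu=(\ln2)/(2b)$. For all $k$ and $\gamma,\eta>0$, there is $\tau_0>0$ such that the following holds for every $N$. If $U$ is an HVA circuit of any depth, or the evolution under any drive, with $\tau\le\tau_0$ and a $\gamma$-interacting mean, then*

$$U=e^{-iK_1}e^{-iK_2}$$

*for some $(\eta,\mu)$-local Hamiltonians $K_1$ and $K_2$.*

We prove the theorem in Appendix B. Two comments are in order.

First, because the equality is exact, it survives repetition. The repeated ansatz of Ref. [2] satisfies $U^r=(e^{-iK_1}e^{-iK_2})^r$ for every $r$, under a constraint independent of $N$. The construction also shows that each $K_i$ is a conjugate of a sum of commuting block terms, up to a term of norm $e^{-\Omega(N)}$ in $K_2$, whenever $N\tau$ exceeds a constant. Shorter chains need only one quench.

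Second, the number two is optimal, even if the single Hamiltonian is allowed much weaker locality bounds.

**Proposition 4.** *There is a nearest-neighbor HVA with the following property. For all $\eta,\mu,\tau_0>0$ and all sufficiently large $N$, some circuit with $\tau\le\tau_0$ and a $1/2$-interacting mean is not $e^{-iK}$ for any $(\eta,\mu)$-local $K$.*

This agrees with the usual expectation about heating [5]. Appendix C gives a short proof using the cat states familiar from Floquet time crystals [17].

## 5 Long times and other lattices

### 5.1 Arbitrary total angle

Cutting a long circuit into short pieces would give a number of quenches that grows with $\tau$. In fact, a fixed number suffices, and no assumption on the mean is needed.

**Theorem 2.** *For all $k$ and $T$, there is $\eta<\infty$ such that, for every $N$, the evolution under any drive of duration at most $T$ is a product of four quenches with $(\eta,\mu)$-local Hamiltonians. Here $\mu$ is as in Theorem 1.*

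### 5.2 Arbitrary lattices

The edge argument is one-dimensional. On other lattices, including rings and tori, repeated use of the FM expansion gives a very slowly growing bound. For a decomposition $K=\sum_Xk_X$ over connected sets, we use the norm [4]

$$\|K\|_{(\mu)}=\max_x\sum_{X\ni x}\|k_X\|e^{\mu|X|}.$$

Let $\log^*N$ be the number of logarithms needed to bring $N$ to at most one.

**Proposition 5.** *Consider a connected lattice of bounded degree, and a drive whose terms have bounded norm and act on connected sets of at most $k$ sites. There is $\tau_0>0$, independent of $N$, such that $\tau\le\tau_0$ implies*

$$U=e^{-iK_1}\cdots e^{-iK_r},\qquad r\le\log^*N+O(1),\qquad\sum_j\|K_j\|_{(1)}\le C\tau .$$

Both statements are proved in Appendix D.

## 6 Conclusion

We showed that the parameter-constrained HVA on an open chain is exactly two quenches, uniformly in its depth and size. One more Hamiltonian thus removes the entire error of the approximation used in Ref. [2]. In the same way, two-step drives with exponentially decaying interactions reproduce the stroboscopic dynamics of all sufficiently fast drives with a homogeneous, interacting mean.

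The result is structural. Its constants are far from practical, the $K_i$ need not lie in the span of the HVA generators, and they need not be invariant under translation by one site. We make no new claim about gradient magnitudes.

We do not know whether two quenches suffice for every total angle, or whether a bounded number suffices in two dimensions. There, the Hilbert space supporting a spreading operator grows faster than exponentially with the number of layers, so our Hilbert–Schmidt contraction no longer controls the operator norm.

## A Absorbing a weak error by conjugation

We prove Proposition 3. Put $\epsilon=c/L^2$. After a change of the time variable, $E=E(1)$ is generated up to a phase by a continuous traceless $u(t)$ with $[u(t)]_\ell\le2\epsilon\rho^{-\ell}$. In particular, $\|u\|_*\le2\epsilon$.

### A.1 The differential equation

Given unitaries $W_1,W_2$, put $R_i'=W_iR_iW_i^\dagger$ and $\mathcal R_i=\operatorname{Ad}_{R_i'}$. Evaluate all words at $R_1',R_2'$, and define

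$$\mathcal M_s=\mathbb E_g\operatorname{Ad}_{\omega_{\Gamma_s(g)}},\qquad\mathcal M=\mathcal M_1\mathcal M_0 .$$

The identities

$$1-\mathcal S_1\cdots\mathcal S_m=\sum_j(1-\mathcal S_j)\mathcal S_{j+1}\cdots\mathcal S_m,\qquad1-\mathcal R_i^{-1}=-(1-\mathcal R_i)\mathcal R_i^{-1}$$

give

$$1-\mathcal M=(1-\mathcal R_1)\mathcal Y_1+(1-\mathcal R_2)\mathcal Y_2 .$$

Each $\mathcal Y_i$ is an average of sums of at most $2L$ signed terms. Each term is the adjoint action of a product of at most two subwords.

Wherever $1-\mathcal M\Pi$ is invertible, set

$$v=(1-\mathcal M\Pi)^{-1}u,\qquad w_2=\mathcal Y_2\Pi v,\qquad w_1=\mathcal Y_1\Pi v+(1-\mathcal R_2)w_2 .$$

These operators are Hermitian and traceless. We solve the finite-dimensional equation

$$i\dot W_i=w_iW_i,\qquad W_i(0)=1 .$$

Its right side is continuous in $t$ and smooth in $W_1,W_2$. Along a solution, $X=R_1'R_2'$ satisfies

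$$i\dot XX^\dagger=(1-\mathcal R_1)w_1+\mathcal R_1(1-\mathcal R_2)w_2=(1-\mathcal M)\Pi v=u-(1-\Pi)v .\tag{A.1}$$

### A.2 Bounds independent of the system size

Restrict the suprema in all norms to an interval $[0,t_1]$ on which the solution exists. Consider the bounds

$$\|\operatorname{Ad}_\omega\|_*\le2B\ \text{ for all letters and subwords},\qquad\|\mathcal M\Pi\|_*\le\tfrac12 .\tag{A.2}$$

They imply $\|v\|_*\le4\epsilon$ and $\|\mathcal Y_i\|_*\le8B^2L$, and hence

$$\|w_i\|_*\le\lambda:=128B^3L\epsilon .$$

Conversely, suppose that $\|w_i\|_*\le2\lambda$. We show that Eq. (A.2) follows if $c$ and $\delta_0$ are small.

For single letters, the first bound follows from Eq. (2). For a longer subword with letter actions $\mathcal S_1,\dots,\mathcal S_m$, the unitary $\omega(t)\omega(0)^{-1}$ is generated by

$$\sum_j\mathcal S_1\cdots\mathcal S_{j-1}(1-\mathcal S_j)w_{i_j},$$

where the $j$th letter is $(R'_{i_j})^{\pm1}$. By induction on $m$, this generator has norm at most $12B^2L\lambda=1536B^5c$. Eq. (2) then gives $\|\operatorname{Ad}_\omega\|_*\le2B$.

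For the second bound, write

$$\omega_\Gamma(t)=\big[\omega_\Gamma(t)\omega_\Gamma(0)^{-1}\big]\big[\omega_\Gamma(0)\Gamma^{-1}\big]\Gamma .$$

Apply Eq. (2) to the first bracket. Apply Proposition 1 to the second with $m_\ell=\delta_0\ell2^{-\ell}$, which is allowed because $\rho\ge2\kappa(t)$. Since $\|\operatorname{Ad}_\Gamma\|_*\le9\kappa(0)^2$, we obtain maps $\mathcal N_s$ as in Proposition 2 with

$$\|\mathcal M_s-\mathcal N_s\|_*\le C_D(\delta_0+B^5c).$$

Choosing $\delta_0$ and then $c$ small gives $\|\mathcal M\Pi\|_*\le1/2$.

At $t_1=0$, the first bracket is the identity, so Eq. (A.2) holds without any assumption on $w_i$. The norms are continuous in $t_1$. Therefore $\|w_i\|_*\le\lambda$ and Eq. (A.2) hold throughout the interval of existence. The inverse of $1-\mathcal M\Pi$ stays bounded, so the solution extends to $[0,1]$. Eq. (2) gives $\|\operatorname{Ad}_{W_i}\|_*\le2$.

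### A.3 The remaining error

The operator $(1-\Pi)v$ involves only the six intervals with $|I|\ge n-2$. For each of them,

$$\|P_Iv\|\le D^{(|I|+1)/2}\|P_Iv\|_2\le4\epsilon\sqrt D\,2^{-|I|}.$$

Thus $\|(1-\Pi)v\|\le2^{-n}$ for small $c$. By Eq. (A.1), the derivative of $E'(t)=X(t)^\dagger E(t)R_1R_2$ has norm at most $2^{-n}$. Since $E'(0)=1$, the proposition follows. ∎

## B Proof of Theorem 1

We first collect estimates for $d$ and dispose of short chains. We then construct $G$, verify the assumptions of Proposition 3, and remove the error $E'$.

### B.1 Distance estimates

A *bounded evolution* is one generated by terms of bounded norm acting on at most two adjacent cells. We use three facts.

**(D1)** A bounded evolution $S$ of duration $T$ satisfies

$$d(S)\le CT,\qquad\|\operatorname{Ad}_S\|_*\le e^{CT},\qquad d(SVS^{-1})\le e^{CT}d(V).$$

The first bound is immediate. The others follow from Proposition 1 at the weights $\kappa(t)$ and $\rho$, respectively.

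**(D2)** If $V_1',\dots,V_m'$ are bounded evolutions of total duration $T$, then

$$d(V_1\cdots V_m,V_1'\cdots V_m')\le e^{CT}\sum_jd(V_j,V_j').$$

Indeed, the quotient is the product of the unitaries $V_jV_j'^{-1}$, each conjugated by $V_1'\cdots V_{j-1}'$.

**(D3)** Let $V(z)$ be the evolution for a bounded time under $zH(t)+z^2H'(t)$, where $H,H'$ generate bounded evolutions. If its Taylor series is $1+O(z^m)$, with $m$ fixed, then $d(V(z))\le Cz^m$ for $0\le z\le c$.

To see this, expand $i(\partial_zV)V^{-1}$ in nested commutators. Starting from one term, there are at most $C^jj!$ nonzero sequences of $j$ commutators, and the time-ordered integral contributes $C^j/j!$. The coefficient of $z^j$ therefore has components of norm at most $C^{j+1}$, on intervals of at most $C(j+1)$ cells. The weight $\rho^\ell$ changes only $C$. The coefficients with $j<m-1$ vanish, and integration in $z$ proves the claim.

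### B.2 Short chains

Let $U(z)$ be the evolution for unit time under $zH(\tau t)$, so that $U(\tau)=U$. Choose $C_k$ with $\|H(t)\|\le C_kN$. On $|z|\le1/(2C_kN)$, the principal logarithm $i\log U(z)$ is analytic and has norm at most $2$. Its $m$th Taylor coefficient is a Magnus term, whose hulls have at most $mk$ sites. For $K=i\log U$, Cauchy's estimate gives

$$\|K_X\|\le8\sum_{m\ge|X|/k}(2C_kN\tau)^m .$$

Thus $K$ is $(\eta,\mu)$-local if $N\tau\le c_1$, for some $c_1=c_1(k,\eta)>0$, and we may take $K_2=0$.

From now on, $N>c_1/\tau$. In particular, decreasing $\tau_0$ makes $N$ as large as needed.

### B.3 Generating the Clifford layers

We isolate matrix elements by their frequencies, a standard device in quantum control [18]. Give cell $j<n$ the type $j\bmod4$, and give the last cell a fifth type. The choices below depend on $N$ only through $N\bmod4b$.

Let $h$ be the part of $\bar H$ crossing the boundary between two adjacent cells. By (C1), it is the same at every boundary. By (C2), it is a nonzero sum of products of traceless operators on the two cells.

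Choose an orthonormal basis for each type so that, for all adjacent types,

$$\langle x,y|h|x',y'\rangle\ne0\quad\text{whenever }x\ne x'\text{ and }y\ne y' .\tag{B.1}$$

Generic bases have this property. Each matrix element is a real-analytic function of the bases. It is not identically zero, because the operators $|\xi\rangle\langle\xi'|$ with $\xi\perp\xi'$ span the traceless matrices.

Let $G$ be a product of single-cell unitaries that depend only on the type and are diagonal in these bases. Choose all their eigenphases smaller in modulus than a number $\eta'>0$, and rationally independent together with $2\pi$. We fix $\eta'$ in Sec. B.5 in terms of $\eta$ and $D$ alone.

Expand $\bar H$ in eigenoperators of $\operatorname{Ad}_G$. The eigenvalues belong to a finite list independent of $N$. For $x\ne x'$ and $y\ne y'$, the eigenvalue of $|x,y\rangle\langle x',y'|$ identifies both this matrix unit and the two types. By Lagrange interpolation and Eq. (B.1), the operator

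$$\sum_{\text{pairs of the given types}}|x,y\rangle\langle x',y'|$$

is a fixed finite linear combination of the Hamiltonians $G^m\bar HG^{-m}$. Its real and imaginary Hermitian parts are real linear combinations of them.

Pairs of the same types are disjoint. The graph joining $(x,y)$ to $(x',y')$ when both indices differ is connected, so the corresponding two-level rotations generate the special unitary group of a pair. Every Clifford layer is therefore, up to a phase, a fixed finite product of evolutions under real combinations of the $G^m\bar HG^{-m}$.

Split each of these evolutions into $r$ Trotter steps. By (D2) and (D3), the total error in $d$ is $O(1/r)$. Hence every Clifford layer is within $\delta_0/3$ of a product of a bounded number of factors

$$G^me^{-is\bar H}G^{-m},\tag{B.2}$$

with bounded $m$ and $|s|$.

The same $G$ and the same values of $m$ and $s$ work within $2\delta_0/3$ for every mean $\bar H'$ with sufficiently close coefficients. This follows from (D1) and (D2), since $e^{-is\bar H'}e^{is\bar H}$ is generated by a conjugate of $\bar H'-\bar H$. The $\gamma$-interacting means are described by a compact set of bulk and boundary coefficients, independent of $N$. Finitely many choices thus cover them all, and the constants below depend only on $k,\gamma,\eta'$.

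### B.4 The approximate factorization

Write $i\log U(z)=z\bar H+z^2\Omega+O(z^3)$. Distribute the Pauli terms of $\bar H$ as $A_0+A_1$, where each term of $A_s$ lies in a pair of layer $s$. The terms of $\Omega+\frac i2[A_0,A_1]$ have hulls of fewer than $2k\le b$ sites, so we can distribute them in the same way as $A_0'+A_1'$. Put

$$S_s(z)=e^{-i(zA_s+z^2A_s')},\qquad S_s=S_s(\tau).$$

The product $S_0(z)S_1(z)$ agrees with $U(z)$ through second order. By (D3),

$$d(U,S_0S_1)\le C\tau^3 .\tag{B.3}$$

The unitaries $S_0G$ and $G^{-1}S_1$ are products over the blocks of layers $0$ and $1$, respectively. Each block is within $C(\eta'+\tau)$ of the identity. Taking principal logarithms block by block gives $R_1:=S_0G=e^{-iK_1^0}$.

For the second factor, we also round the spectrum. Choose a prime $Q\in[N\tau^{-4},2N\tau^{-4}]$, and put

$$\Delta=\frac{2\pi\lceil Q\tau^3\rceil}{Q}.$$

Round the eigenvalues of each block generator of $G^{-1}S_1$ to multiples of $\Delta=\Theta(\tau^3)$. Call the sum of these generators $K_2^0$, and put $R_2=e^{-iK_2^0}$.

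The spectrum of $K_2^0$ lies in $\Delta\mathbb Z$ and has width at most $CN<Q\Delta$. Since $Q$ is prime, distinct eigenvalues of $K_2^0$ give distinct $Q$th roots of unity as eigenvalues of $R_2$.

By Eq. (B.3) and (D1)–(D3),

$$d(U,R_1R_2)\le C\tau^3,\qquad d(R_1^{\pm1},G^{\pm1})\le C\tau,\qquad d\big((R_1R_2)^{\pm1},e^{\mp i\tau\bar H}\big)\le C\tau^2 .$$

Replace each factor (B.2) by the word

$$R_1^m(R_1R_2)^{\lfloor s/\tau\rfloor}R_1^{-m}.$$

By (D2), this adds a total error $O(\tau)$. For small $\tau$, the first assumption of Proposition 3 thus holds with $L=C/\tau$.

The product $R_1R_2$ is a bounded evolution of duration $O(\tau)$. Every subword is a product of a bounded number of letters and powers $(R_1R_2)^j$ with $|j|\le C/\tau$. By (D1), the second assumption holds with $B$ independent of $\tau$.

For small $\tau$, we may therefore apply Proposition 3 to $E=U(R_1R_2)^{-1}$. Up to a phase,

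$$U=e^{-iK_1}e^{-i\tilde K_2}E',\qquad K_1=W_1K_1^0W_1^\dagger,\qquad\tilde K_2=W_2K_2^0W_2^\dagger,$$

with $\|E'-1\|\le2^{-n}$.

### B.5 Locality and exactness

Let $K$ be $K_1$ or $\tilde K_2$. Evaluating $\|\operatorname{Ad}_{W_i}\|_*\le2$ at $t=1$ gives

$$[K]_\ell\le C_D(\eta'+\tau)(2\sqrt D)^{-\ell}.$$

If a site interval $X$ meets $\ell$ cells, then $|X|\le(\ell+1)b$. Hence

$$\|K_X\|\le D^{(\ell+1)/2}[K]_\ell\le C_D'(\eta'+\tau)\,2^{-|X|/b}.$$

Choose $\eta'$ and $\tau_0$ so that both Hamiltonians are $(\eta/2,\mu)$-local.

It remains to absorb $E'$. Draw a closed disc of radius $1/Q$ around each eigenvalue of $e^{-i\tilde K_2}$. The discs are disjoint. On each, let $f$ be the branch of $i\log$ that takes the center to the corresponding eigenvalue of $\tilde K_2$. The rounding ensures that this eigenvalue is unique.

Since $N>c_1/\tau$, we have $Q\le CN^5$, and so $2^{-n}\le1/(2Q)$ for small $\tau_0$. The spectrum of the unitary $e^{-i\tilde K_2}E'$ then lies inside the discs. Define

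$$K_2=f\big(e^{-i\tilde K_2}E'\big).$$

This operator is Hermitian and satisfies $e^{-iK_2}=e^{-i\tilde K_2}E'$. The boundary circles have total length at most $2\pi$, and $|f|\le CN$ on them. Cauchy's formula and the resolvent identity give

$$\|K_2-\tilde K_2\|\le CNQ^22^{-n}\le\frac\eta8\,2^{-N/(2b)}=\frac\eta8\,e^{-\mu N}$$

for sufficiently small $\tau_0$. Each interval component of the difference is at most four times this bound, so $K_2$ is $(\eta,\mu)$-local. Adding the global phase to $K_1$ completes the proof. ∎

## C A short circuit that is not one quench

We prove Proposition 4. Take the fifteen generators $\sum_{x=1}^{N-1}\sigma_x\sigma'_{x+1}$, where $\sigma,\sigma'\in\{1,X,Y,Z\}$ are not both the identity.

They generate $\mathfrak{su}(2^N)$. Indeed, commuting $\sum_{x<N}\sigma_x$ with $\sum_{x>1}\sigma'_x$ gives the sums over interior sites, and subtraction isolates site $1$. Commutators with the two-site generators then isolate the bonds and sites one after another. By the Chow–Rashevskii theorem, the circuits of total angle below any positive number contain a neighborhood of the identity in $SU(2^N)$.

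Fix an integer $m\ge3$ with $2\pi/m\le\tau_0$, and put

$$R=\exp\Big(-\frac{i\pi}m\sum_x(Z_xZ_{x+1}-1)\Big),\qquad\phi_j=R^j|+\rangle^{\otimes N}.$$

Since $R^m=1$, the normalized vectors

$$\psi_a\propto\sum_{j=0}^{m-1}e^{-2\pi iaj/m}\phi_j,\qquad a=0,1,$$

are eigenvectors of $R$ with eigenvalues $e^{2\pi ia/m}$.

Let $A$ be supported on a site interval $X$, and let $j\ne j'$. In $\langle\phi_j|A|\phi_{j'}\rangle$, sum over the spins from the ends of the chain inward. Each bond not touching $X$ gives a factor of modulus at most $\cos(\pi/m)$. Thus

$$|\langle\phi_j|A|\phi_{j'}\rangle|\le\|A\|\cos(\pi/m)^{N-|X|-2}.$$

The $\phi_j$ are therefore orthogonal up to exponentially small errors. The off-diagonal matrix elements of any traceless $(\eta,\mu)$-local $K$ between them are also exponentially small, and $\|K\|=O(N)$. Consequently,

$$\langle\psi_0|K|\psi_0\rangle-\langle\psi_1|K|\psi_1\rangle\to0\quad\text{as }N\to\infty,\tag{C.1}$$

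uniformly in $K$. Adding a multiple of the identity does not change this difference.

Fix a large $N$, and let

$$U=R\exp\big[-i\delta\,(|\psi_0\rangle\langle\psi_0|-|\psi_1\rangle\langle\psi_1|)\big].$$

For small $\delta>0$, the second factor is a circuit of total angle at most $\pi/(3m)$. Up to a phase, $U$ is then an HVA circuit with $\tau\le\tau_0$ and a $1/2$-interacting mean.

The vectors $\psi_0,\psi_1$ are nondegenerate eigenvectors of $U$. If $U=e^{-iK}$, they are also eigenvectors of $K$, and their eigenvalues differ by $2\pi/m+O(\delta)$ modulo $2\pi$. This contradicts Eq. (C.1). ∎

## D Proofs for long times and other lattices

### D.1 Proof of Theorem 2

We may assume $k\ge2$. Let $H_0=\sum_xZ_xZ_{x+1}$. Once $S_0,S_1$ are chosen, Secs. B.4 and B.5 use the target unitary only through Eq. (B.3). We can therefore fix a small $\tau>0$ such that, for $N>c_1/\tau$, every $Ee^{-i\tau H_0}$ with $d(E)\le\tau^3$ is a product of two $(1,\mu)$-local quenches. The finitely many smaller $N$ are covered by taking a logarithm and increasing $\eta$.

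Let $U$ be the given evolution. Then $e^{i\tau H_0}U$ is generated by a drive of duration at most $T+\tau$. Divide this duration into $r$ equal steps. Replace each step by two layers of gates on pairs of cells, obtained by splitting its mean Hamiltonian. By (D2) and (D3), the resulting circuit $V$ satisfies

$$d(e^{i\tau H_0}U,V)\le C_T/r .$$

By (D1), for some $r$ depending only on $T$ and $k$, we have $U=Ee^{-i\tau H_0}V$ with $d(E)\le\tau^3$.

The circuit $V$ has depth $2r$. Choose cuts $10r$ cells apart. The gates crossing each cut, together with all later gates that depend on them, form disjoint blocks. The other gates can be applied first and act between the cuts. Thus $V$ is a product of two layers of disjoint blocks of $O(r)$ cells.

Each layer is a quench whose Hamiltonian is a sum of block logarithms of norm at most $\pi$. These Hamiltonians are $(\eta,\mu)$-local for a suitable $\eta=\eta(T,k)$. Together with the two quenches for $Ee^{-i\tau H_0}$, this gives four. ∎

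### D.2 Proof of Proposition 5

Assign the commutator of two terms to the union of their supports. Since $\ell e^{-\delta\ell}\le1/(e\delta)$, we have $\|[A,A']\|_{(\mu-\delta)}\le(2/\delta)\|A\|_{(\mu)}\|A'\|_{(\mu)}$. Iterating with equal losses gives

$$\|[A_1,[\dots,A_m]]\|_{(\mu-\delta)}\le(2m/\delta)^{m-1}\prod_j\|A_j\|_{(\mu)} .\tag{D.1}$$

Let $U(z)$ be generated in unit time by $zH(t)$, where $\|H(t)\|_{(\mu)}\le\epsilon$ and $\delta/\epsilon$ is large. Its $m$th Magnus term $\Omega_m$ is a combination of nested commutators of $m$ Hamiltonians with total absolute weight at most one [3, Eq. (6)]. Therefore

$$\|\Omega_m\|_{(\mu-\delta)}\le\epsilon(2m\epsilon/\delta)^{m-1}.$$

Take $M=\lfloor\delta/(20\epsilon)\rfloor$ and $K(z)=\sum_{m=1}^Mz^m\Omega_m$. For $|z|\le e$, both $K$ and $\partial_zK$ have $(\mu-\delta)$-norm at most $C\epsilon$.

Put $V(z)=e^{iK(z)}U(z)=1+O(z^{M+1})$. Expanding the conjugations and using Eq. (D.1) bounds the $(\mu-2\delta)$-norm of $i(\partial_zV)V^{-1}$ by $C\epsilon$ on the same disc. Its Taylor coefficients of order below $M$ vanish as operators and may be discarded. Cauchy's estimate bounds the remaining series by $C\epsilon e^{-M}$ for $0\le z\le1$. Hence

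$$U(1)=e^{-iK(1)}V(1),$$

where $V(1)$ is generated in unit time by a Hermitian Hamiltonian of $(\mu-2\delta)$-norm at most $C\epsilon e^{-\delta/(20\epsilon)}$.

Iterate this step, starting from $\mu=2$ and $\epsilon_0=C\tau$, with $\delta_j=2^{-j-2}$. The decay rate stays at least one, and we may take

$$\epsilon_{j+1}=C\epsilon_je^{-\delta_j/(20\epsilon_j)} .$$

For small $\tau$, the numbers $y_j=\delta_j/(40\epsilon_j)$ satisfy $y_{j+1}\ge e^{y_j}$, and $\sum_j\epsilon_j\le2\epsilon_0$. After $\log^*N+O(1)$ steps, we have $\epsilon_j\le\tau e^{-2N}$.

The remaining unitary is then within $N\epsilon_j$ of the identity. Its principal logarithm, regarded as one term on the whole lattice, has $(1)$-norm at most $2N\epsilon_je^N\le\tau$. This is the last quench. ∎
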